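# Statistical Inference from Partially Nominated Sets with an Unknown Misranking Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial nomination sampling (PNS) measures one of the units that a ranker has tied for the lowest place in a set of size $m$. The existing limit theorems for estimators of the cumulative distribution function (CDF) assume perfect ranking. We replace this assumption by the Bohn–Wolfe model with a completely unknown misranking matrix, for a continuous population and at least two tie sizes. We show that the CDF is identifiable for almost every matrix, even if no set is completely tied. We construct one estimator which is asymptotically normal at every identifiable matrix and semiparametrically efficient at almost every matrix. Under perfect ranking, its asymptotic variance is strictly smaller than that of the existing maximum likelihood estimator, which is inconsistent at every other matrix. These limits are pointwise in the matrix. We also study confidence intervals that are valid for all matrices simultaneously. If the two largest tie sizes are $r^*$ and $r^*-1$, their shortest possible length under perfect ranking has exact order $n^{-1/(m-r^*+2)}$.

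## 1 Introduction

A prevalence study often concerns the lower tail of a variable that is costly to measure, such as bone mineral density. If a clinician can cheaply point to the patient in a small group who seems to have the lowest value, the measurements can be concentrated on that tail. This is nomination sampling (NS), which goes back to Willemain (1980) and was used for CDF estimation by Boyles and Samaniego (1986). The sample is biased on purpose, and removing the bias requires knowing how well the clinician ranks.

Akbari Ghamsari, Zamanzade and Asadi (2021) introduced partial nomination sampling (PNS), in which the ranker may tie several units for the lowest place. Their main theorem states that a pointwise maximum likelihood (ML) estimator of the CDF is asymptotically normal, provided that ranking is perfect and every tie size has a positive limiting frequency. They proved that it is at least as efficient as a moment-based (MB) estimator, and left the asymptotic theory without perfect ranking for future work.

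More is known for ranked set sampling (RSS). Under perfect ranking, Kvam and Samaniego (1994) studied nonparametric ML estimation, Huang (1997) treated efficiency in balanced designs, and Dümbgen and Zamanzade (2020) obtained functional limit theorems in unbalanced designs. Bohn and Wolfe (1994) described ranking errors by a matrix, and Ozturk (2008, 2010) estimated that matrix from RSS data. Hatefi and Jafari Jozani (2015) used such matrices for partially ordered sets from parametric populations.

When all judgment ranks are measured, the population CDF is the average of the stratum CDFs, so ranking errors do not affect its identification. PNS without completely tied sets has no such identity. A related difficulty arises for a reliability system of unknown design, where Jin et al. (2017) resolve it with auxiliary data.

In this paper, we show that the tie sizes themselves calibrate the ranker. Section 2 describes the model. Section 3 establishes identifiability for almost every misranking matrix and gives the main result, Theorem 3, a functional limit theorem valid at every identifiable matrix. Section 4 proves that the new estimator strictly improves on the ML estimator even under perfect ranking, and studies confidence intervals valid for all matrices. Section 5 discusses limitations.

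## 2 Sampling design set up

Each of $n$ independent sets contains $m$ independent units from a population with continuous CDF $F$. The ranker ties $r$ units for the lowest place. One of them is measured at random, and $r$ is recorded. We condition on the tie sizes. The design for the upper tail follows by changing signs.

Let $\mathcal R\subset\{1,\dots,m\}$ be the set of tie sizes that occur, let $r^*=\max\mathcal R$, and let $n_r$ be the size of stratum $r$. Throughout, $m$ and $\mathcal R$ are fixed and
$$k=|\mathcal R|\ge2,\qquad q_r=n_r/n\to\lambda_r>0\quad(r\in\mathcal R).$$
The empirical distribution function (EDF) of stratum $r$ is $F_{n,r}$. A bar denotes an unweighted average over $\mathcal R$, as in $\bar F_n=k^{-1}\sum_rF_{n,r}$. The letter $C$ denotes constants that do not depend on $n$.

Following Bohn and Wolfe (1994), we assume that the true ranks of the tied units are independent of the ordered values in the set. Let $\theta_{rj}$ be the probability that a unit measured in stratum $r$ has true rank $j$. The strata are then independent random samples with CDFs
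$$F_{[r]}(t)=G_{\theta,r}(F(t)),\qquad G_{\theta,r}(u)=\sum_{j=1}^m\theta_{rj}\,\mathbb B(u,j,m+1-j),\tag{1}$$
where $\mathbb B$ is the beta CDF. Since $r\theta_{rj}$ is the probability that the $j$-th smallest unit is among those tied, the unknown matrix $\theta$ ranges over the polytope
$$\Theta=\Big\{\theta:\ 0\le\theta_{rj}\le 1/r,\ \sum_j\theta_{rj}=1\ \text{ for } r\in\mathcal R\Big\}.$$
The words *interior*, *open* and *almost every* refer to the affine hull of $\Theta$.

For any matrix $a$, define $G_a=(G_{a,r})_{r\in\mathcal R}$ as in (1), and put $g_{a,r}=G_{a,r}'$. The degree of a tuple of polynomials is its largest degree. The map $a\mapsto G_a$ is linear and injective. It sends the affine hull of $\Theta$ onto the tuples of degree at most $m$ which equal $0$ at $0$ and $1$ at $1$, subject to $G_{a,m}(u)=u$ if $m\in\mathcal R$. For $\theta\in\Theta$, every $g_{\theta,r}$ is positive on $(0,1)$. We drop the subscript $\theta$ when it is clear.

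Perfect ranking is the vertex $\theta^\circ_{rj}=\mathbb I(j\le r)/r$. There we write $\mathbb B_{(r)}$ and $\beta_{(r)}$ for $G_r$ and $g_r$, and
$$\beta_{(r)}(u)=\frac mr\,\mathbb P\{\mathrm{Bin}(m-1,u)\le r-1\}.\tag{2}$$
This is $(1-u)^{m-r}$ times a polynomial that is positive on $[0,1]$.

The estimators of Akbari Ghamsari et al. (2021) assume $\theta=\theta^\circ$. Their $F_{mb}(t)$ is the solution $p$ of $\sum_rq_r\mathbb B_{(r)}(p)=\sum_rq_rF_{n,r}(t)$, and their $F_{ml}(t)$ maximizes
$$\mathscr L(p)=\sum_rq_r\big[F_{n,r}(t)\log\mathbb B_{(r)}(p)+(1-F_{n,r}(t))\log(1-\mathbb B_{(r)}(p))\big].$$
For $u=F(t)\in(0,1)$, the asymptotic variance in their main theorem is
$$\sigma^2_{ml}=\Big(\sum_r\lambda_r\frac{\beta_{(r)}(u)^2}{\mathbb B_{(r)}(u)(1-\mathbb B_{(r)}(u))}\Big)^{-1}.$$

## 3 CDF estimation using PNS

### 3.1 Identifiability

The distribution of the data determines the curve $\Gamma_\theta=\{G_\theta(u):0\le u\le1\}\subset\mathbb R^k$. Let
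$$\Theta_{id}=\{\theta\in\Theta:\ \Gamma_{\theta'}\ne\Gamma_\theta\text{ for every }\theta'\in\Theta\setminus\{\theta\}\}.$$
If $\theta\in\Theta_{id}$, this distribution determines $\theta$, and hence $F$.

If instead $\Gamma_{\theta'}=\Gamma_\theta$ with $\theta'\ne\theta$, then $G_{\theta'}=G_\theta\circ\varphi$ for an increasing homeomorphism $\varphi\neq\mathrm{id}$ of $[0,1]$. The pairs $(\theta,F)$ and $(\theta',\varphi^{-1}\circ F)$ generate identically distributed data, so no CDF estimator is consistent at both. Thus $\Theta_{id}$ is exactly the set of matrices at which $F$ is identifiable.

To study this set, we need the polynomial form of Lüroth's theorem (Schinzel, 2000, Sections 1.1–1.2).

**Theorem 1.** *For nonconstant real polynomials $P_1,\dots,P_k$ in one variable, there is a real polynomial $h$ such that $\mathbb R(P_1,\dots,P_k)=\mathbb R(h)$. Each $P_i$ is a polynomial in $h$.*

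Call $\theta$ *reducible* if $G_\theta=H\circ h$, where $h$ is a real polynomial and $H$ is a tuple of real polynomials with $\deg H\le m/2$.

If $m\in\mathcal R$, let $\Theta_{reg}$ be the interior of $\Theta$. Otherwise, let it consist of the interior points at which $\deg G_\theta=m$ and the polynomials $g_{\theta,r}$ have no common complex zero.

**Theorem 2.**

1. *If $m\in\mathcal R$, then $\Theta_{id}=\Theta$.*
2. *If $m\notin\mathcal R$, every irreducible $\theta\in\Theta$ belongs to $\Theta_{id}$, and no reducible interior point does.*
3. *In both cases, $\Theta_{id}$ contains $\theta^\circ$ and $\Theta_{reg}$. The set $\Theta_{reg}$ is open and contains almost every point of $\Theta$.*

*Proof.* If $m\in\mathcal R$, then $G_{\theta,m}(u)=u$ forces $\varphi=\mathrm{id}$. This proves part 1, and part 3 in this case. Assume from now on that $m\notin\mathcal R$.

Let $\theta$ be irreducible and write $G_\theta=H\circ h$ as in Theorem 1. Since $\deg H>m/2$, we have $\deg h=1$. Hence $\deg G_\theta>m/2$, and $u=Q(G_\theta(u))$ for some rational function $Q$.

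Suppose that $G_{\theta'}=G_\theta\circ\varphi$ on $[0,1]$. Then $\varphi=Q\circ G_{\theta'}$ outside a finite set, so $\varphi$ is rational. A finite complex pole of $\varphi$ would be a pole of $G_{\theta'}$, so $\varphi$ is a polynomial. Now $\deg G_\theta\cdot\deg\varphi\le m$ makes $\varphi$ linear. It fixes $0$ and $1$, and therefore $\theta'=\theta$.

Conversely, let $\theta$ be interior and $G_\theta=H\circ h$ with $\deg H\le m/2$. Put $h_\varepsilon(u)=h(u)+\varepsilon u(1-u)$. The tuple $H\circ h_\varepsilon$ has degree at most $m$ and the required endpoint values. For small $\varepsilon\neq0$ it therefore equals $G_{\theta'}$ for some $\theta'\in\Theta$. Both $h$ and $h_\varepsilon$ are injective on $[0,1]$, because $G_\theta$ and $G_{\theta'}$ are. They agree at the endpoints, so they have the same range, and $H$ is injective on that range. Thus $\Gamma_{\theta'}=\Gamma_\theta$ and $\theta'\ne\theta$.

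For part 3, (2) shows that $\mathbb B_{(r)}''$ is a nonzero multiple of
$$u^{r-1}(u-1)^{m-1-r}=u^{m-2}-(m-1-r)u^{m-3}+\cdots.$$
So each $\mathbb B_{(r)}$ has degree $m$, and some linear combination of two of them has degree $m-1$. If $G_{\theta^\circ}=H\circ h$, then $\deg h$ divides both numbers. Hence $\deg H=m$, and $\theta^\circ$ is irreducible.

If $\theta\in\Theta_{reg}$ were reducible, then $\deg h\ge2$, and a zero of $h'$ would be common to all $g_r$. Hence $\Theta_{reg}\subset\Theta_{id}$. The condition defining $\Theta_{reg}$ says that the degree $m-1$ homogenizations of the $g_r$ have no common zero on the complex projective line. It is open by compactness. It holds whenever the resultant of two of them is nonzero. This resultant is a nonzero polynomial on the affine hull, as the pair $mu^{m-1}$, $m(1-u)^{m-1}$ shows. ∎

For example, let $m=3$ and $\mathcal R=\{1,2\}$. Reducibility then means $G_1=G_2$. Any difference between the distributions of tied and untied nominees is enough to identify $F$.

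### 3.2 Rank-calibrated approach

We estimate $\theta$ from rank statistics, invert (1), and use the residuals of the fit to reduce the variance. Fitting a semiparametric model through a plot of one sample against another is an established idea; see Hsieh (1995). The ridge treatment of infinitely many moment conditions follows Carrasco and Florens (2000).

Define $T$ and $\tau(\theta)$ in $\ell^2$ by
$$T_{rl}=2^{-l}\int\bar F_n^{\,l}\,dF_{n,r},\qquad \tau_{rl}(\theta)=2^{-l}\int_0^1\bar G_\theta^{\,l}\,g_{\theta,r}\,du\qquad(r\in\mathcal R,\ l\ge1).$$
The geometric weights make $\tau$ smooth on a neighbourhood of $\Theta$. The numbers $2^l\tau_{rl}$ are the moments of the CDF $G_r\circ\bar G^{-1}$ on $[0,1]$. Also, $G(\bar G^{-1}(x))$ is the only point of $\Gamma_\theta$ whose coordinates have average $x$. Therefore
$$\tau(\theta)=\tau(\theta')\iff\Gamma_\theta=\Gamma_{\theta'}.\tag{3}$$

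For a tuple $w$ of continuous functions on $[0,1]$, put
$$(\Lambda w)_{rl}=l\,2^{-l}\int_0^1\bar G^{\,l-1}(g_r\bar w-\bar g\,w_r)\,du.$$
Integration by parts shows that the derivative $\dot\tau$ at $\theta$ satisfies $\dot\tau a=\Lambda G_a$ whenever $a$ has zero row sums. Polynomials in $\bar G$ are dense in $C[0,1]$, so
$$\Lambda w=0\iff w_r=g_rv\text{ on }(0,1)\text{ for all }r,\text{ with one function }v.\tag{4}$$

The derivative $\dot\tau$ can be singular at identifiable points. We deal with this by partitioning $\Theta_{id}$.

**Lemma 1.** *The set $\Theta_{id}$ is a disjoint union of finitely many smooth embedded manifolds $S_1,\dots,S_L$, with $S_1=\{\theta^\circ\}$ and $S_L=\Theta_{reg}$, such that:*

- *(a) each $S_i$ lies in the relative interior of one face of $\Theta$;*
- *(b) $\dot\tau$ is injective on every tangent space of $S_i$;*
- *(c) $S_j$ does not meet the closure of $S_i$ if $i<j$.*

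*Proof.* We first check (b) on $\Theta_{reg}$. If $\dot\tau a=0$, then $G_{a,r}=g_rv$ by (4). If $m\in\mathcal R$, the equation for $r=m$ gives $v=0$. Otherwise $v$ is rational and has no finite pole, since the $g_r$ have no common zero. It has degree at most one and vanishes at $0$ and $1$, so again $v=0$. Thus $a=0$.

We use three facts from Bochnak, Coste and Roy (1998, Chapter 2):

- Sets defined by polynomial inequalities and quantifiers over real variables are semialgebraic.
- Each semialgebraic set is a finite disjoint union of semialgebraic smooth manifolds.
- A nonempty semialgebraic set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$.

In particular, $\Theta_{id}$ and $\Theta_{reg}$ are semialgebraic.

We show by induction on $e=\dim E$ that every semialgebraic $E\subset\Theta_{id}$ has a partition satisfying (a)–(c). The empty set is trivial. Split $E$ into semialgebraic manifolds satisfying (a). From each piece $D$ of dimension $e$, remove the points at which (b) fails and the points in the closure of another piece.

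The first removed set is closed in $D$, and it is semialgebraic by (4). It has empty interior in $D$, since otherwise the constant rank theorem would contradict the injectivity of $\tau$ on $\Theta_{id}$. Both removed sets thus have dimension less than $e$. What remains of each $D$ is open in $E$. The rest of $E$ has dimension less than $e$; partition it by induction and list its pieces first.

Apply this to $E=\Theta_{id}\setminus(\Theta_{reg}\cup\{\theta^\circ\})$. Then put the closed set $\{\theta^\circ\}$ first and the open set $\Theta_{reg}$ last. ∎

Fix one such partition. It depends only on $m$ and $\mathcal R$. If $m\in\mathcal R$, one can simply take the relative interiors of the faces, in order of increasing dimension.

For $\theta\in S_i$, let $V$ be the tangent space of $S_i$ at $\theta$. Let $M:\ell^2\to V$ be the least squares left inverse of $\dot\tau|_V$. It is smooth in $\theta\in S_i$. Let $\mathcal H$ be the space of tuples $f=(f_s)_{s\in\mathcal R}$, where $f_s\in L^2(G_s)$ has mean zero, and put
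$$\langle f,f^*\rangle_q=\sum_s\frac1{q_s}\int f_sf_s^*\,dG_s.$$
Define $\langle\cdot,\cdot\rangle_\lambda$ in the same way. We use the following functions, each centred in every stratum:
$$(\xi_{rl})_s(x)=2^{-l}\Big\{\mathbb I(s=r)\bar G(x)^l+\frac lk\int_x^1\bar G^{\,l-1}g_r\,du\Big\},\qquad\zeta=M\xi,\qquad\eta=\xi-\dot\tau\zeta,$$
$$(\psi_u)_s(x)=\frac{k^{-1}\mathbb I(x\le u)-\bar G_{\zeta_s(x)}(u)}{\bar g(u)}.$$
Here $\xi$ and $\eta$ are bounded $\ell^2$-valued functions, and $\zeta$ is a bounded $V$-valued function.

With $\kappa_n=n^{-1/5}$, let
$$c_\theta(u)=\arg\min_{c\in\ell^2}\big\{\|\psi_u-c^\top\eta\|_q^2+\kappa_n\|c\|^2\big\}=(\Sigma_\theta+\kappa_nI)^{-1}\gamma_\theta(u),\tag{5}$$
where $\Sigma_\theta=\langle\eta,\eta^\top\rangle_q$ and $\gamma_\theta(u)=\langle\eta,\psi_u\rangle_q$. Set $c_\theta(0)=c_\theta(1)=0$.

The *rank-calibrated estimator* $F_{rc}$ is obtained as follows.

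1. Select the first $S_i$ for which $\inf_{\theta\in S_i}\|T-\tau(\theta)\|\le n^{-1/4}$. If there is none, put $F_{rc}=F_{n,r^*}$ and stop.
2. Let $\tilde\theta$ be the first point of a fixed dense sequence in $S_i$ at which $\|T-\tau(\cdot)\|^2$ is within $n^{-2}$ of its infimum over $S_i$.
3. Put $\tilde F(t)=\bar G_{\tilde\theta}^{-1}(\bar F_n(t))$ and
$$F_{rc}(t)=\tilde F(t)-c_{\tilde\theta}(\tilde F(t))^\top\{T-\tau(\tilde\theta)\}.$$

The main result follows. Regularity refers to the paths $(\theta_\varepsilon,F+\varepsilon v(F))$ with $\varepsilon=n^{-1/2}$, where $\theta_\varepsilon$ is a smooth curve of matrices in the stated model and $v\in C_c^\infty(0,1)$.

**Theorem 3.** *Suppose that (1) holds with $F$ continuous and $\theta\in\Theta_{id}$. Let $S$ be the piece containing $\theta$, and let $V$ be its tangent space at $\theta$.*

1. *Let $J\subset[0,1]$ be a compact interval on which $\bar g_\theta>0$. Then $\sqrt n(F_{rc}-F)$ converges in distribution in $\ell^\infty(\{t:F(t)\in J\})$ to $W\circ F$, where $W$ is a continuous centred Gaussian process whose law does not depend on $F$. Every compact interval $J\subset(0,1)$ is allowed, and so is $J=[0,1]$ if $m\in\mathcal R$.*
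2. *For $u=F(t)\in(0,1)$, the variance of $W(u)$ is*
$$\sigma^2_{rc}=\Big(\inf\sum_r\lambda_r\int_0^1\frac{\{(G_{a,r}+g_rv)'\}^2}{g_r}\,dx\Big)^{-1},\tag{6}$$
*where the infimum is over $a\in V$ and $v\in C_c^\infty(0,1)$ with $v(u)=1$. The estimator $F_{rc}(t)$ is regular and efficient in the model in which $F$ is unknown and $\theta$ ranges over $S$.*

*In particular, $F_{rc}(t)$ is efficient in the full model at every $\theta\in\Theta_{reg}$. At $\theta^\circ$ it attains the bound for the model in which ranking is known to be perfect.*

*Proof.* Replacing each observation $Y$ by $F(Y)$, we may take $F$ to be uniform and $t=u$. For $f\in\mathcal H$, write
$$\mathbb G_nf=\sqrt n\sum_s\int f_s\,d(F_{n,s}-G_s).$$
This has variance $\|f\|_q^2$ and converges in distribution to $N(0,\|f\|_\lambda^2)$.

*Step 1: the rank statistics.* Direct subtraction gives
$$\begin{aligned}2^l\{T_{rl}-\tau_{rl}-n^{-1/2}\mathbb G_n\xi_{rl}\}={}&\int\{\bar F_n^{\,l}-\bar G^{\,l}-l\bar G^{\,l-1}(\bar F_n-\bar G)\}\,dF_{n,r}\\&+l\int\bar G^{\,l-1}(\bar F_n-\bar G)\,d(F_{n,r}-G_r).\end{aligned}$$
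The first term is at most $l^2\|\bar F_n-\bar G\|_\infty^2$ in absolute value. The second integral is an average of degenerate second-order V-statistics with uniformly bounded kernels, so its second moment is at most $C/n^2$. The right side therefore has mean absolute value at most $Cl^2/n$. Summing with the weights $2^{-l}$ gives, in $\ell^2$,
$$T-\tau(\theta)=n^{-1/2}\mathbb G_n\xi+O_p(n^{-1})=O_p(n^{-1/2}).\tag{7}$$

*Step 2: the preliminary estimators.* By (3) and compactness, $\|\tau(\theta')-\tau(\theta)\|$ is bounded away from zero for $\theta'\in\Theta$ outside any neighbourhood of $\theta$. By Lemma 1(c) and (7), the piece $S$ is selected with probability tending to one, and $\tilde\theta\to_p\theta$. Lemma 1(b) then gives $\tilde\theta-\theta=O_p(n^{-1/2})$.

Put $\Delta=T-\tau(\theta)$ and write $\tilde\theta=\theta+\tilde a+O_p(n^{-1})$ with $\tilde a\in V$. The manifold $S$ also contains a point $\theta+M\Delta+O_p(n^{-1})$. Comparing the criterion at these two points yields
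$$\|\dot\tau(\tilde a-M\Delta)\|^2=\|\Delta-\dot\tau\tilde a\|^2-\|\Delta-\dot\tau M\Delta\|^2=O_p(n^{-3/2}).$$
Consequently,
$$\sqrt n(\tilde\theta-\theta)=\mathbb G_n\zeta+O_p(n^{-1/4}),\qquad\sqrt n\{T-\tau(\tilde\theta)\}=\mathbb G_n\eta+O_p(n^{-1/4}).\tag{8}$$
Moreover,
$$\bar G_{\tilde\theta}(\tilde F(u))-\bar G_{\tilde\theta}(u)=\bar F_n(u)-\bar G(u)-\bar G_{\tilde\theta-\theta}(u).$$
With probability tending to one, $\bar g_{\tilde\theta}$ is bounded away from zero on a neighbourhood of $J$ in $[0,1]$. Monotonicity and the mean value theorem give, uniformly on $J$,
$$\sqrt n\{\tilde F(u)-u\}=\mathbb G_n\psi_u+o_p(1)=O_p(1).\tag{9}$$

*Step 3: the correction.* The quantities $\Sigma_{\theta'}$ and $\gamma_{\theta'}(u)$ are bounded and Lipschitz, uniformly in $n$, for $\theta'\in S$ near $\theta$ and $u$ near $J$. Indeed, the indicator in $\psi_u$ enters only through $\int_0^u\eta_sg_s$, and all other ingredients are smooth. If $0$ or $1$ belongs to $J$, then $\gamma$ vanishes there, in agreement with our convention for $c_\theta$. The resolvent identity gives
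$$\sup_{u\in J}\|c_{\tilde\theta}(\tilde F(u))-c_\theta(u)\|=O_p(\kappa_n^{-2}n^{-1/2})=o_p(1).$$

For any $\psi\in\mathcal H$, let $P_n\psi=c^\top\eta$, where $c$ solves (5) with $\psi$ in place of $\psi_u$. The map $P_n$ is linear and nonrandom. Comparison with $c=0$ shows that
$$\|P_n\psi\|_q\le2\|\psi\|_q,\qquad\|c\|\le\kappa_n^{-1/2}\|\psi\|_q,\qquad\|P_n\psi\|_\infty\le C\kappa_n^{-1/2}\|\psi\|_q.\tag{10}$$
Since $\kappa_n^{-1/2}n^{-1/4}\to0$, (8)–(10) imply, uniformly on $J$,
$$\sqrt n\{F_{rc}(u)-u\}=\mathbb G_n(\psi_u-P_n\psi_u)+o_p(1).$$

Let $\mathcal N$ be the closed span of the coordinates of $\eta$, and let $\Pi$ be the projection onto $\mathcal N$ for $\langle\cdot,\cdot\rangle_\lambda$. For every fixed $c$, minimality and $q\to\lambda$ give
$$\limsup\|\psi-P_n\psi\|_\lambda\le\|\psi-c^\top\eta\|_\lambda.$$
Taking the infimum over $c$ and using Pythagoras' theorem, we get $P_n\psi\to\Pi\psi$. Thus $F_{rc}(u)$ is asymptotically linear with influence function $\psi_u^*=\psi_u-\Pi\psi_u$, and its finite-dimensional distributions converge.

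The process $\mathbb G_n\psi_u$ is asymptotically equicontinuous by Donsker's theorem. For the correction, independence gives
$$\mathbb E(\mathbb G_nf)^4\le3\|f\|_q^4+Cn^{-1}\|f\|_\infty^2\|f\|_q^2.$$
We also have $\|\psi_u-\psi_{u'}\|_q^2\le C|u-u'|$ on $J$. Hence (10) yields
$$\mathbb E\{\mathbb G_nP_n(\psi_u-\psi_{u'})\}^4\le C|u-u'|^2.$$
The paths of $\mathbb G_nP_n\psi_u$ are continuous, so Kolmogorov's tightness criterion completes part 1.

*Step 4: efficiency.* All inner products now use $\lambda$. Take a path $(\theta_\varepsilon,F+\varepsilon v(F))$ for which $\theta_\varepsilon\in S$ has derivative $a\in V$, and put $w_r=G_{a,r}+g_rv$. By Lemma 1(a), zero entries of $\theta$ remain zero along the path. The density of stratum $r$ is therefore
$$g_r\{1+\varepsilon w_r'/g_r+O(\varepsilon^2)\}$$
uniformly on $(0,1)$, and $w_r'/g_r$ is bounded. At $\varepsilon=n^{-1/2}$, the log-likelihood ratio is $\mathbb G_nf-\frac12\|f\|^2+o_p(1)$, where
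$$f=f(a,v)=(\lambda_rw_r'/g_r)_{r\in\mathcal R}.$$

For arbitrary $f\in\mathcal H$, put $w_r^f(x)=\lambda_r^{-1}\int_0^xf_rg_r$. Integration by parts gives
$$\langle\xi,f\rangle=\Lambda w^f,\qquad\langle\psi_u,f\rangle=\frac{\bar w^f(u)-\bar G_{\langle\zeta,f\rangle}(u)}{\bar g(u)}.\tag{11}$$
For $f=f(a,v)$, it follows from (4) that $\langle\xi,f\rangle=\dot\tau a$. Hence $\langle\zeta,f\rangle=a$, $\langle\eta,f\rangle=0$, and
$$\langle\psi_u^*,f(a,v)\rangle=v(u).\tag{12}$$

We claim that the scores $f(a,v)$ are dense in $\mathcal N^\perp$. Let $f\perp\mathcal N$ and $a=\langle\zeta,f\rangle$. Then $\Lambda w^f=\dot\tau a=\Lambda G_a$. After subtracting $f(a,0)$, we may assume by (4) that $w_r:=w_r^f=g_rv$. Here $v$ has a locally square integrable derivative on $(0,1)$.

Take smooth cutoffs $0\le\chi_\varepsilon\le1$ which vanish within $\varepsilon$ of the endpoints, equal one on $[2\varepsilon,1-2\varepsilon]$, and satisfy $|\chi_\varepsilon'|\le C/\varepsilon$. Near zero,
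$$w_r(x)^2\le G_r(x)\int_0^x\frac{(w_r')^2}{g_r}=o\{x\,g_r(x)\},$$
because $G_r$ is a polynomial vanishing at zero. The analogous bound holds near one. Thus $\int(\chi_\varepsilon')^2w_r^2/g_r\to0$. Also $\int(1-\chi_\varepsilon)^2(w_r')^2/g_r\to0$, so $f(0,\chi_\varepsilon v)\to f$. Mollifying the compactly supported function $\chi_\varepsilon v$ proves the claim.

By (12) and Le Cam's third lemma, $F_{rc}(u)$ is regular. Since $\psi_u^*\in\mathcal N^\perp$, the claim gives
$$\|\psi_u^*\|^2=\sup_{(a,v)\neq0}\frac{v(u)^2}{\|f(a,v)\|^2},$$
which is (6). By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of any regular estimator is a convolution of $N(0,\|\psi_u^*\|^2)$ with another law. This proves efficiency. ∎

If completely tied sets occur, as Akbari Ghamsari et al. (2021) assume, asymptotic normality survives even when (1) fails.

**Corollary 1.** *Let $m\in\mathcal R$. In place of (1), assume only that the strata are independent random samples from continuous CDFs $F_{[r]}$, with $F_{[m]}=F$. Then $\sqrt n(F_{rc}-F)$ converges in distribution in $\ell^\infty(\mathbb R)$ to a centred Gaussian process.*

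*Proof.* Let $A=k^{-1}\sum_rF_{[r]}$. Then $T$ converges in probability to the vector $\tau^*$ with entries $2^{-l}\int A^l\,dF_{[r]}$. If $\tau^*$ is outside the compact set $\tau(\Theta)$, then $F_{rc}=F_{n,m}$ with probability tending to one, and Donsker's theorem applies.

If $\tau^*=\tau(\theta)$, equality of moments shows that $A(Y)$ has CDF $G_r\circ\bar G^{-1}$ in stratum $r$. Since $F_{[r]}$ is constant wherever $A$ is, $F_{[r]}=G_r\circ\bar G^{-1}\circ A$. Taking $r=m$ gives $\bar G^{-1}\circ A=F$. Thus (1) holds, and Theorem 3 applies. ∎

## 4 Comparisons

### 4.1 Asymptotic comparison

The next result shows that $F_{rc}$ improves on the ML estimator at every identifiable matrix.

**Theorem 4.** *Suppose that (1) holds and $u=F(t)\in(0,1)$.*

1. *If $\theta=\theta^\circ$, then $\sigma^2_{rc}<\sigma^2_{ml}$.*
2. *If $\theta\ne\theta^\circ$, there is $d>0$ such that both $F_{ml}(t)$ and $F_{mb}(t)$ are at most $F(t)-d$ with probability tending to one.*

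*Proof.* At $\theta^\circ$ we have $V=\{0\}$. Take $f=\psi_u^*$ and $w=w^f$. Step 4 above gives $w_r=\beta_{(r)}v$ for a common $v$. By (11), $v(u)=\|f\|_\lambda^2=\sigma_{rc}^2$, which is positive by (12). The Cauchy–Schwarz inequality on $(0,u)$ and on $(u,1)$ yields
$$\sigma_{rc}^2=\sum_r\lambda_r\int_0^1\frac{(w_r')^2}{\beta_{(r)}}\ge\sum_r\lambda_r\frac{w_r(u)^2}{\mathbb B_{(r)}(u)(1-\mathbb B_{(r)}(u))}=\frac{\sigma_{rc}^4}{\sigma_{ml}^2}.$$

Equality would force $w_r=d_r\mathbb B_{(r)}$ on $(0,u)$, with constants $d_r\ne0$. Then $d_r\mathbb B_{(r)}/\beta_{(r)}=v$ would not depend on $r$. Since $\mathbb B_{(r)}(x)/\beta_{(r)}(x)\sim x$ at zero, all $d_r$ would be equal. The polynomials $\mathbb B_{(r)}$ would have the same logarithmic derivative and the same value at one, so they would coincide. This contradicts $\beta_{(r)}(0)=m/r$ and $k\ge2$.

For part 2, $\mathbb B(u,j,m+1-j)$ is strictly decreasing in $j$. The constraints $\theta_{rj}\le1/r$ therefore give $G_{\theta,r}(u)\le\mathbb B_{(r)}(u)$, with strict inequality for some $r$. This and the law of large numbers prove the assertion for $F_{mb}$.

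Each $\beta_{(r)}$ is log-concave, since it is constant or a multiple of the survival function of the beta$(r,m-r)$ law. Hence $\mathbb B_{(r)}$ and $1-\mathbb B_{(r)}$ are log-concave, and $\mathscr L$ is concave. Moreover,
$$\mathscr L'(p)\to_p\sum_r\lambda_r\frac{\beta_{(r)}(p)\{G_{\theta,r}(u)-\mathbb B_{(r)}(p)\}}{\mathbb B_{(r)}(p)(1-\mathbb B_{(r)}(p))}.$$
The limit is negative at $p=u$, and so also at some $p=u-d$. Concavity completes the proof. ∎

### 4.2 Comparison of confidence intervals

If ranking is known to be perfect, confidence intervals for $F(t)$ have length of order $n^{-1/2}$. We now ask how long they must be when ranking is perfect but coverage is required for all matrices. The general devices are classical: inversion of a distribution-free band (Donoho, 1988) and a two-point bound (Low, 1997). Put
$$\nu=m-r^*+1,\qquad\delta_n=n^{-1/(\nu+1)}=n^{-1/(m-r^*+2)}.$$

Fix $\alpha\in(0,1/3)$ and choose $K>0$ with $k(14K^{-2}+2e^{-K^2/2})\le\alpha$. Let
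$$b_N(x)=\min\{N^{-1/2},\ N^{-1/4}(x+1/N)^{3/4}\}.$$
Accept a pair $(\theta',F^*)$, with $\theta'\in\Theta$ and $F^*$ a continuous CDF, if
$$|F_{n,r}(y)-G_{\theta',r}(F^*(y))|\le K\,b_{n_r}\big(1-G_{\theta',r}(F^*(y))\big)\quad\text{for all }r\in\mathcal R,\ y\in\mathbb R.$$
Let $I_n$ be the closed convex hull of the values $F^*(t)$ over all accepted pairs.

**Theorem 5.** *Consider model (1).*

1. *For every $n$, every $\theta\in\Theta$ and every continuous $F$, the interval $I_n$ covers $F(t)$ with probability at least $1-\alpha$.*
2. *If $r^*-1\in\mathcal R$, $\theta=\theta^\circ$ and $0<F(t)<1$, its length is $O_p(\delta_n)$.*
3. *Take any intervals with asymptotic coverage at least $1-\alpha$, uniformly over $\theta\in\Theta_{id}$ and continuous $F$. If $\theta=\theta^\circ$ and $0<F(t)<1$, there is $d>0$ such that $\liminf\mathbb P(\text{length}\ge d\,\delta_n)\ge1-3\alpha$.*

*Proof of part 1.* Let $E_N$ be the EDF of $N$ uniform variables. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_x|E_N(x)-x|\le K/(2\sqrt N)$ except with probability $2e^{-K^2/2}$. This handles the first term in $b_N$, and both terms when $x\ge1/2$.

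For $x\le1/2$, use the martingale $(E_N(x)-x)/(1-x)$, whose variance is at most $2x/N$. On the block $2^j\le Nx+1\le2^{j+1}$, Doob's inequality bounds the probability that $|E_N(x)-x|$ ever exceeds $K2^{3j/4}/N$ by $4K^{-2}2^{-j/2}$. These bounds sum over $j\ge0$ to at most $14K^{-2}$. Applying this to $1-F_{[r]}(Y)$ in each stratum shows that the true pair is accepted with probability at least $1-\alpha$.

*Proof of part 2.* Keep only the strata $r^*-1$ and $r^*$, and the corresponding rows of all matrices. By the proof of part 1, the true pair satisfies the band with arbitrarily high probability if its constant is enlarged. On that event, every accepted pair satisfies
$$|x_r-x_r^*|\le C\min\{n^{-1/2},\ n^{-1/4}(x_r+x_r^*+1/n)^{3/4}\}\tag{13}$$
for all $y$, where $x_r=1-\mathbb B_{(r)}(F(y))$ and $x_r^*=1-G_{\theta',r}(F^*(y))$. In particular,
$$nx_r^*\to\infty\quad\text{implies}\quad x_r/x_r^*\to1.\tag{14}$$

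It suffices to show that every deterministic sequence of pairs satisfying (13) has $\varepsilon:=\|\theta'-\theta^\circ\|=O(\delta_n)$. Indeed, (13) at $y=t$ then gives $F^*(t)-F(t)=O(\delta_n)$.

By (13), every limit point of $\theta'$ has the same curve as $\theta^\circ$. Theorem 2, applied to these two strata, gives $\varepsilon\to0$. Put $\nu_r=m-r+1$, so the two values of $\nu_r$ are $\nu$ and $\nu+1$. Write
$$X_r(s)=1-G_{\theta',r}(1-s)=\sum_{i=1}^me_{ri}s^i.$$
At $\theta^\circ$ this polynomial is $A_rs^{\nu_r}(1+O(s))$, with $A_r>0$. Hence
$$\rho=\max\{|e_{ri}|^{1/(\nu_r-i)}:\ r\in\{r^*-1,r^*\},\ 1\le i<\nu_r\}\to0.$$

We first prove that $\rho=O(\delta_n)$. Otherwise, along a subsequence, $n\rho^{\nu+1}\to\infty$ and
$$A_r^{-1}\rho^{-\nu_r}X_r(\rho z)\to Q_r(z).$$
Here $Q_r$ is monic of degree $\nu_r$ and $Q_r(0)=0$. By the definition of $\rho$, at least one $Q_r$ is not a monomial.

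For any large fixed $z$, choose $y$ with $1-F^*(y)=\rho z$. By (14),
$$\{(1-F(y))/\rho\}^{\nu_r}\to Q_r(z)$$
for both strata. Thus $Q_{r^*}^{\nu+1}=Q_{r^*-1}^{\nu}$. Since $\nu$ and $\nu+1$ are coprime, every zero of $Q_{r^*}$ has multiplicity divisible by $\nu$. As zero is one of them, $Q_{r^*}=z^\nu$, and then $Q_{r^*-1}=z^{\nu+1}$. This is a contradiction.

Now suppose that $\varepsilon/\delta_n\to\infty$ along a subsequence. Passing to a further subsequence, let $(\theta'-\theta^\circ)/\varepsilon\to a\ne0$. For $i<\nu_r$ we have $|e_{ri}|\le\rho=o(\varepsilon)$. Hence $G_{a,r}$ vanishes at one to order at least $\nu_r$.

Fix $x\in(0,1)$, choose $y$ with $F(y)=x$, and put $p_n=F^*(y)$. Since $n^{-1/2}=o(\varepsilon)$, (13) gives
$$\mathbb B_{(r)}(p_n)-\mathbb B_{(r)}(x)+\varepsilon G_{a,r}(p_n)=o(\varepsilon).$$
Therefore $(x-p_n)/\varepsilon\to G_{a,r}(x)/\beta_{(r)}(x)$. So $v=G_{a,r}/\beta_{(r)}$ is the same rational function for both strata.

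By (2), $r^*\beta_{(r^*)}-(r^*-1)\beta_{(r^*-1)}$ is a nonzero multiple of $x^{r^*-1}(1-x)^{m-r^*}$. Since $\beta_{(r)}(0)\ne0$, the only possible finite pole of $v$ is at one. There $\beta_{(r)}$ vanishes to order exactly $\nu_r-1$, so in fact $v(1)=0$. Thus $v$ is a polynomial vanishing at zero and one. Its degree is at most one, because $\deg\beta_{(r^*-1)}=m-1$. Hence $v=0$ and $a=0$, a contradiction.

*Proof of part 3.* Let $u=F(t)$. We construct identifiable alternatives which change $F(t)$ by an amount of exact order $\varepsilon$, while the squared Hellinger distance in each stratum is $O(\varepsilon^{\nu+1})$. If $\nu=1$, the path $(\theta^\circ,F+\varepsilon v(F))$ with $v(u)=1$ does this. Assume now that $\nu\ge2$.

Put $c=1-\varepsilon$ and
$$\theta^\varepsilon_{rj}=\frac{c\,\mathbb P\{\mathrm{Bin}(j-1,c)\le r-1\}}{r\,\mathbb B_{(r)}(c)}.$$
Binomial thinning in (2) gives $G_{\theta^\varepsilon,r}(x)=\mathbb B_{(r)}(cx)/\mathbb B_{(r)}(c)$, so the rows sum to one. Concavity gives $\mathbb B_{(r)}(c)\ge c$, so $\theta^\varepsilon\in\Theta$. The degree argument used for $\theta^\circ$ in Theorem 2 shows that $\theta^\varepsilon\in\Theta_{id}$.

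Define $\omega:[0,1]\to[0,c]$ by
$$\mathbb B_{(r^*)}(\omega(x))=\mathbb B_{(r^*)}(c)\,\mathbb B_{(r^*)}(x),$$
and let $F_\varepsilon=\omega(F)/c$. Since $\beta_{(r^*)}(x)\asymp(1-x)^{\nu-1}$, we have
$$0\le x-\omega(x)\le C\varepsilon^\nu(1-x)^{1-\nu},\qquad 1-\omega(x)\le C\varepsilon\ \text{ if }1-x\le\varepsilon.\tag{15}$$
In particular, $F_\varepsilon(t)=u+\varepsilon u+O(\varepsilon^2)$.

Let $R_r=\beta_{(r)}/\beta_{(r^*)}$. The densities of $F(Y)$ in stratum $r$ under $(\theta^\circ,F)$ and $(\theta^\varepsilon,F_\varepsilon)$ are, respectively,
$$\beta_{(r^*)}(x)R_r(x)\qquad\text{and}\qquad\frac{\mathbb B_{(r^*)}(c)}{\mathbb B_{(r)}(c)}\,\beta_{(r^*)}(x)R_r(\omega(x)).$$
They agree for $r=r^*$. For $r<r^*$, the constant factor is $1+O(\varepsilon^\nu)$, and (2) gives
$$R_r(x)\le C(1-x),\qquad|(\sqrt{R_r})'(x)|\le C(1-x)^{-1/2}.$$
Split the Hellinger integral at $s=1-x=\varepsilon$ and use (15). The squared distance is at most
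$$C\varepsilon^{2\nu}+C\varepsilon\int_0^\varepsilon s^{\nu-1}ds+C\varepsilon^{2\nu}\int_\varepsilon^1s^{-\nu}ds=O(\varepsilon^{\nu+1}).$$

Finally, take $\varepsilon=d_0\delta_n$. For small $d_0$, the total variation distance between the laws of the two whole samples is at most $\alpha$. Under $(\theta^\circ,F)$, the interval then contains both values of the CDF at $t$ with probability at least $1-3\alpha-o(1)$. This proves the lower bound. ∎

For $m=5$, the best length is thus of order $n^{-1/5}$ when $\mathcal R=\{1,2\}$, of order $n^{-1/3}$ when $\mathcal R=\{1,\dots,4\}$, and of order $n^{-1/2}$ when all tie sizes occur.

## 5 Concluding remarks

Within the Bohn–Wolfe model, for a continuous population and at least two tie sizes, perfect ranking can be replaced by identifiability, which holds for almost every misranking matrix. The rank-calibrated estimator is asymptotically normal whenever $F$ is identifiable, and it has smaller asymptotic variance than the ML estimator when ranking is perfect.

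Theorem 3 is pointwise in $\theta$. Because the estimator selects a piece of the parameter space, we do not claim a normal approximation that is uniform near the boundary of a piece. When $m\notin\mathcal R$, the alternatives in the proof of Theorem 5 show that no estimator is even uniformly $\sqrt n$-consistent near perfect ranking. Heinrich and Kahn (2018) describe a similar gap between pointwise and uniform rates for finite mixtures. We have not studied the finite-sample performance of $F_{rc}$.

Model (1) does not in general cover ranking errors that depend on the values in a set, as in Dell and Clutter (1972). Corollary 1 allows such errors, but it needs a completely tied stratum that is representative of the population, and the estimator may then use that stratum alone. Ties produced by an ordinal covariate, as in the osteoporosis study of Akbari Ghamsari et al. (2021), need not satisfy either assumption, and they require a separate analysis.

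## References

Akbari Ghamsari, Z., Zamanzade, E., and Asadi, M. 2021. Statistical inference from partially nominated sets: An application to estimating the prevalence of osteoporosis among adult women. arXiv:2105.14590.

Bochnak, J., Coste, M., and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Bohn, L. L., and Wolfe, D. A. 1994. The effect of imperfect judgment rankings on properties of procedures based on the ranked-set samples analog of the Mann–Whitney–Wilcoxon statistic. *Journal of the American Statistical Association*, 89, 168–176.

Boyles, R. A., and Samaniego, F. J. 1986. Estimating a distribution function based on nomination sampling. *Journal of the American Statistical Association*, 81, 1039–1045.

Carrasco, M., and Florens, J.-P. 2000. Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16, 797–834.

Dell, T. R., and Clutter, J. L. 1972. Ranked set sampling theory with order statistics background. *Biometrics*, 28, 545–555.

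Donoho, D. L. 1988. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1390–1420.

Dümbgen, L., and Zamanzade, E. 2020. Inference on a distribution function from ranked set samples. *Annals of the Institute of Statistical Mathematics*, 72, 157–185.

Hatefi, A., and Jafari Jozani, M. 2015. Information content of partially rank-ordered set samples. arXiv:1504.07336.

Heinrich, P., and Kahn, J. 2018. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2844–2870.

Hsieh, F. 1995. The empirical process approach for semiparametric two-sample models with heterogeneous treatment effect. *Journal of the Royal Statistical Society, Series B*, 57, 735–748.

Huang, J. 1997. Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. *Annals of Statistics*, 25, 1036–1049.

Jin, Y., Hall, P. G., Jiang, J., and Samaniego, F. J. 2017. Estimating component reliability based on failure time data from a system of unknown design. *Statistica Sinica*, 27, 479–499.

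Kvam, P. H., and Samaniego, F. J. 1994. Nonparametric maximum likelihood estimation based on ranked set samples. *Journal of the American Statistical Association*, 89, 526–537.

Low, M. G. 1997. On nonparametric confidence intervals. *Annals of Statistics*, 25, 2547–2554.

Ozturk, O. 2008. Inference in the presence of ranking error in ranked set sampling. *Canadian Journal of Statistics*, 36, 577–594.

Ozturk, O. 2010. Nonparametric maximum-likelihood estimation of within-set ranking errors in ranked set sampling. *Journal of Nonparametric Statistics*, 22, 823–840.

Schinzel, A. 2000. *Polynomials with Special Regard to Reducibility*. Cambridge University Press.

van der Vaart, A. W., and Wellner, J. A. 1996. *Weak Convergence and Empirical Processes*. Springer.

Willemain, T. R. 1980. Estimating the population median by nomination sampling. *Journal of the American Statistical Association*, 75, 908–911.
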